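# Invexity under finite-dimensional truncation

Claude

*Autonomous unpublished manuscript*

**Abstract** Invex problems with Lipschitz data and cone-constraints, on a separable infinite-dimensional Hilbert space, are compared with their truncations to finite dimensions. It can happen that no choice of basis gives invex truncations. Take any invex problem having a strictly feasible point which is not a global weak minimum. A smooth change of variables, with bi-Lipschitz constant arbitrarily near 1, turns it into an invex problem whose truncations, along every approximating sequence of subspaces, eventually violate weak duality, and have a number of spurious local minima tending to infinity. The opposite case, where bounded approximate stationary points of all truncations asymptotically minimize their Lagrangians, is characterized by the form of an approximate scale function. For the squared residual of a $C^1$ contraction, some approximating sequence of invex truncations exists if the contraction constant is at most $1/\sqrt2$; this fails for every larger constant.

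**Classification:** 90C26, 90C48, 65J15.

**Key Words:** Invex, truncation, Galerkin approximation, Wolfe dual, spurious local minimum, scale function, Hilbert space, unilateral shift.

## 1. Introduction

Craven (2005) treats a nonsmooth problem in Hilbert space with two tools. Truncation to finitely many coordinates supplies necessary Lagrangian conditions at a strict minimum. Invexity supplies sufficiency and duality. Are the two compatible? Convexity passes to every subspace. Invexity (Hanson, 1981; Craven, 1981) may be lost on a badly placed subspace, but one might expect a well chosen basis to preserve it, at least in the limit.

This expectation is false, and in a strong sense. Theorem 3 shows that every invex problem with a strictly feasible nonoptimal point is nearly isometric to one for which *all* truncation schemes fail, and that the failure persists under small perturbations. Theorem 4 characterizes the problems for which all schemes succeed asymptotically. Theorem 5 finds the exact contraction constant beyond which a fixed point residual may have no good scheme.

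Known characterizations of invexity concern a single space: see Craven and Glover (1985), Craven (2002, 2005), and Rinne, Nikulin and Mäkelä (2025). For least squares residuals of differential equations, Esteve-Yagüe, Tsai and Osher (2026) point out that absence of spurious critical points in function space does not automatically pass to a given discretization. The closest analogue of the present question is *spectral pollution*, where some Galerkin schemes create false eigenvalues, and adapted schemes avoid them (Lewin and Séré, 2010). Furuya et al. (2024) show that diffeomorphisms of Hilbert space cannot be discretized by diffeomorphisms in a manner continuous in the map; their obstruction concerns a path of maps. Here a single problem is fixed first, and every scheme then fails. I know of no earlier result of this kind for invex functions.

## 2. Formulation

Let $X$ be a real Hilbert space with orthonormal basis $e_1,e_2,\dots$, and let $X_n$ be the span of $e_1,\dots,e_n$. Write $P_L$ for the orthogonal projection on a subspace $L$. The problem is
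$$\text{WMIN } F(x)\ \text{ subject to } -G(x)\in S. \tag{P}$$
Here $F:X\to Z$ and $G:X\to Y$ are Lipschitz on bounded sets, $Z$ has finite dimension, and $Y$ is a Banach space (possibly $\{0\}$). The cones $Q\subsetneq Z$ and $S\subset Y$ are closed and convex, with interior. A feasible $p$ is a *global weak minimum* if no feasible $x$ has $F(x)-F(p)\in-\operatorname{int}Q$; it is a *local* one if this holds for $x$ near $p$. A point $z$ is *strictly feasible* if $-G(z)\in\operatorname{int}S$.

Put $H:=(F,G)$ and $K:=Q\times S$. Fix $y_0\in\operatorname{int}K$. Then $B:=\{b\in K^+: b(y_0)=1\}$ is a bounded, weak* compact base of the dual cone $K^+$. Denote Clarke's directional derivative and subdifferential by $f^\circ$ and $\partial f$. As in Craven (2005, Section 5), $H$ is *invex* if for all $x,u$ there is $\eta=\eta(x,u)\in X$, the *scale function*, with
$$(\forall b\in B)\qquad b[H(x)-H(u)]\ \ge\ (bH)^\circ(u;\eta). \tag{Ix}$$
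By the chain rule (Clarke, 1983, Theorem 2.3.10), composing $H$ with a $C^1$ diffeomorphism of $X$ preserves (Ix).

A *flat* is a finite-dimensional affine subspace $E\subset X$; its *direction* is $L:=E-E$. The *truncation* of (P) to $E$ restricts all the data to $E$. Its Wolfe dual weakly maximizes $F(u)+VG(u)$ over $u\in E$ and continuous linear $V$ with $V(S)\subset Q$, subject to
$$(\exists\, 0\ne\tau\in Q^+)\qquad 0\in\partial\big((\tau F+\tau VG)|_E\big)(u).$$
*Weak duality* means that $F(x)-F(u)-VG(u)\notin-\operatorname{int}Q$ whenever $x\in E$ is feasible and $(u,V)$ is dual feasible.

A *scheme* is a sequence of flats $E_n$ with $\operatorname{dist}(x,E_n)\to0$ for each $x\in X$. Coordinate truncation in any orthonormal basis is an example. The directions $L_n$ of a scheme satisfy $P_{L_n}\to I$ pointwise, hence uniformly on compact sets.

An asymptotic substitute for invexity of the truncations is also needed. Let $\mathbf J(u)$ be the closed convex hull of
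$$\{(b,\xi): b\in B,\ \xi\in\partial(bH)(u)\}$$
in the product of the weak* and weak topologies. This compact set plays the part of Craven's measure-valued multipliers. If $H$ is $C^1$, it consists of the pairs $(b,\nabla(bH)(u))$. If $K$ is an orthant, it consists of the pairs with $\xi\in\sum b_i\partial H_i(u)$.

Call a scheme *faithful* if the following holds along each of its subsequences: whenever $u_n\in E_n$ is bounded, $(b_n,\xi_n)\in\mathbf J(u_n)$, and $P_{L_n}\xi_n\to0$, then
$$(\forall x\in X)\qquad \liminf_n\, b_n[H(x)-H(u_n)]\ \ge\ 0. \tag{Fa}$$
Thus points which are nearly stationary for a truncated Lagrangian nearly minimize it. This is an asymptotic form of the coincidence of the Wolfe and Lagrangian duals.

Two questions can now be posed. Does an invex problem have *some* scheme which is faithful, or whose truncations are invex? When is *every* scheme faithful?

The following consequence of the mean value estimate in Preiss (1990) will be used.

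**Theorem 1 (Preiss)** A nonconstant real Lipschitz function on an open ball of Hilbert space has a nonzero Fréchet derivative at some point of that ball.

## 3. Bending every truncation at once

Let $f$ be continuous, $E$ a flat, and $\delta>0$. A closed bounded set $U\subset X$ is a *well of depth $\delta$ for $f$ on $E$* if some $y\in E\cap U$ satisfies
$$f(x)\ge f(y)+\delta\qquad\text{for all }x\in E\cap\operatorname{bd}U.$$
The minimum of $f$ on the compact set $E\cap U$ is then reached in the interior of $U$, so it is a local minimum of $f|_E$. If $f$ is changed by at most $\delta/4$ on $U$, then $U$ remains a well, of depth $\delta/2$.

**Theorem 2** Let $\|a\|=1$ and $0<\varepsilon\le1$. There exist $\delta>0$ and a $C^\infty$ diffeomorphism $\Psi$ of $X$, equal to the identity outside the unit ball, such that:

- (i) $\Psi$ and $\Psi^{-1}$ are $(1+\varepsilon)$-Lipschitz, and their derivatives of each order are bounded;
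- (ii) for every scheme $(E_n)$ and every integer $m$, when $n$ is large the unit ball contains $m$ disjoint wells of depth $\delta$ for $\langle a,\Psi(\cdot)\rangle$ on $E_n$.

**Remark** The planar twist below is the slow logarithmic spiral familiar from John (1961). It is rotated about an axis parallel to $a$, and so traps the flats lying at a prescribed distance from that axis. The axes follow a bounded path which no finite-dimensional space can follow.

**Proof** *Step 1: a planar twist.* Put $\beta:=\varepsilon/3$. Since $\int_0 dt/t$ diverges, there are $\rho_0>0$ and a smooth $\vartheta:[0,\infty)\to[0,\pi]$ with
$$\vartheta=\pi\text{ on }[0,\rho_0],\qquad \vartheta=0\text{ on }[\beta/2,\infty),\qquad |t\vartheta'(t)|\le\beta .$$
Choose $\rho_1\in(\rho_0,\beta/2)$ with $\vartheta(\rho_1)=\pi/2$. For $\zeta\in\mathbf C$ let $\phi(\zeta):=\zeta e^{-i\vartheta(|\zeta|)}$. This is a diffeomorphism preserving $|\zeta|$, whose inverse is obtained by changing the sign of $\vartheta$. In orthonormal polar frames the derivatives of $\phi^{\pm1}$ are shears with off-diagonal entry at most $\beta$ in modulus, so their norms are at most $1+\beta$. Also
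$$\phi(\zeta)=-\zeta\quad(|\zeta|\le\rho_0),\qquad \operatorname{Re}\phi(\zeta)=\operatorname{Im}\zeta\quad(|\zeta|=\rho_1). \tag{1}$$

*Step 2: a chain of axes.* Take orthonormal $a_1,a_2,\dots$ in $a^\perp$. Divide each edge of the polygonal path $0,10a_1,10a_2,\dots$ into 15 equal parts, and list the division points in order as $c_0=0,c_1,c_2,\dots$. Then $\|c_k\|\le10$ and $\|c_{k+1}-c_k\|<1$. If $l\ge k+30$, then $c_k\perp c_l$ and $\|c_l\|\ge10/\sqrt2$, so $\|c_l-c_k\|>7$.

Choose finitely many numbers $r_1,\dots,r_J\in[1,2]$, such that each point of $[1,2]$ is within $\rho_0/8$ of one of them. Put $s_{jk}:=2(30j+(k\bmod 30))$. Writing $x=sa+x'$ with $x'\perp a$, define
$$\zeta_{jk}(x):=(s-s_{jk})+i\big(\|x'-c_k\|-r_j\big),\qquad \Omega_{jk}:=\{x:|\zeta_{jk}(x)|\le\beta\}.$$
These sets lie in one ball $\|x\|\le R-1$, and any two are at distance greater than 1. Indeed, different heights $s_{jk}$ give distance at least $2-2\beta$. Equal heights force equal $j$, and indices $k$ differing by at least 30, which gives distance at least $7-2(2+\beta)$.

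*Step 3: the diffeomorphism.* On $\Omega_{jk}$ use the coordinates $\zeta=\zeta_{jk}(x)$ and $\omega=(x'-c_k)/\|x'-c_k\|$. In these coordinates the Hilbert metric is
$$|d\zeta|^2+(r_j+\operatorname{Im}\zeta)^2\|d\omega\|^2 .$$
Define $\Psi_1$ by $(\zeta,\omega)\mapsto(\phi(\zeta),\omega)$ on each $\Omega_{jk}$, and as the identity elsewhere. It is a $C^\infty$ diffeomorphism, since $\phi(\zeta)=\zeta$ for $|\zeta|\ge\beta/2$. The derivatives of $\Psi_1^{\pm1}$ have norm at most
$$\max\{1+\beta,\ (1+\beta)/(1-\beta)\}\le1+\varepsilon .$$
Up to translation only $J$ different maps are used, and $\|x'-c_k\|\ge2/3$ on $\Omega_{jk}$. So the derivatives of each order are bounded.

*Step 4: one well.* Let a flat $E$, with direction $L$, pass within $\gamma$ of both $0$ and $a$. Put $E':=L\cap a^\perp$. The flat contains a line through points near $0$ and $a$. So, if $\gamma$ is small enough (depending only on $R$ and $\rho_0$), its section at each height $|s|\le R$ has the form
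$$\{x\in E:\langle a,x\rangle=s\}=sa+w(s)+E',\qquad w(s)\perp a,\quad\|w(s)\|\le\rho_0/8. \tag{2}$$

Let $d_k:=\operatorname{dist}(c_k,E')$. Then $d_0=0$ and $|d_{k+1}-d_k|<1$. Since $E'$ has finite dimension, $d_{15l}=10\operatorname{dist}(a_l,E')\to10$. Hence some $d_k$ lies in $[1,2]$. Choose $j$ with $|d_k-r_j|\le\rho_0/8$, and let $U:=\{x:|\zeta_{jk}(x)|\le\rho_1\}$.

By (2), $\operatorname{Im}\zeta_{jk}\ge-\rho_0/4$ on $E\cap U$. So (1) gives
$$\langle a,\Psi_1(x)\rangle\ge s_{jk}-\rho_0/4\qquad(x\in E\cap\operatorname{bd}U).$$
Now take $s:=s_{jk}+\rho_0/2$ and $y:=sa+w(s)+P_{E'}c_k\in E$. Then $|\operatorname{Im}\zeta_{jk}(y)|\le\rho_0/4$, so $|\zeta_{jk}(y)|<\rho_0$, and (1) gives
$$\langle a,\Psi_1(y)\rangle=s_{jk}-\rho_0/2 .$$
Thus $U$ is a well of depth $\rho_0/4$.

*Step 5: many wells.* The balls of radius $R$ about the points $z_l:=2Ra_l$ are uniformly separated. Define $\Psi_2(x):=z_l+\Psi_1(x-z_l)$ on the $l$th ball, and $\Psi_2(x):=x$ elsewhere. For any scheme and large $n$, the flat $E_n$ passes within $\gamma$ of $z_l$ and $z_l+a$ for all $l\le m$. Step 4 gives a well in each of these $m$ balls. Finally set $\Psi(x):=\Psi_2(4Rx)/(4R)$ and $\delta:=\rho_0/(16R)$. ∎

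## 4. Failure of duality for the truncated problems

**Theorem 3** Let $H$ be invex, and let $z_0$ be a strictly feasible point which is not a global weak minimum of (P). Let $N$ be a neighbourhood of $z_0$, and let $0<\varepsilon\le1$. Then there exist $q\in\operatorname{int}Q$ and a $C^\infty$ diffeomorphism $\Psi$, satisfying (i) of Theorem 2 and equal to the identity outside $N$, such that the problem with data $\tilde H=(\tilde F,\tilde G):=H\circ\Psi$ has the following properties.

- (a) It is invex. It has the same feasible set and global weak minima as (P), and $\tilde H=H$ near each of those minima.
- (b) For every scheme $(E_n)$ and every $m$, when $n$ is large the truncation to $E_n$ has a feasible point $x_n$, and at least $m$ local weak minima $u$, with
$$\tilde F(u)-\tilde F(x_n)\in q+Q .$$
- (c) For every scheme and all large $n$, the truncation to $E_n$ is not invex, and weak duality fails for it. No scheme is faithful.

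Properties (b) and (c) also hold for all data, Lipschitz on bounded sets, which are sufficiently close to $\tilde H$ uniformly on $N$.

**Remarks** As $N$ shrinks, $\tilde H\to H$ uniformly. So, among the invex problems having such a point $z_0$, those with no faithful scheme contain a set which is open and dense for uniform convergence.

By (a), a strict minimum remains strict. Craven's approximation follows only the truncated minima near the true one, and these are unaffected. What the truncations lose is sufficiency and duality.

The case $F(x)=\frac12\|x\|^2$, without constraints, gives a $C^\infty$ function with Lipschitz gradient, equal to $\frac12\|x\|^2$ outside an arbitrarily small ball, which satisfies the Polyak–Łojasiewicz inequality $\|\nabla\tilde F\|^2\ge2(1+\varepsilon)^{-2}\tilde F$. In every orthonormal basis, the number of spurious local minima of its truncations tends to infinity.

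**Proof** Choose a feasible $x$ with $F(x)-F(z_0)\in-\operatorname{int}Q$, and let $\eta:=\eta(x,z_0)$. Let $v$ be a limit point of $[F(z_0+t\eta)-F(z_0)]/t$ as $t\downarrow0$. By (Ix),
$$(\forall\tau\in Q^+)\qquad \tau v\le(\tau F)^\circ(z_0;\eta)\le\tau[F(x)-F(z_0)]. \tag{3}$$
Hence $v\in F(x)-F(z_0)-Q\subset-\operatorname{int}Q$. So, for some small $t>0$, the point $\bar x:=z_0+t\eta$ is strictly feasible, lies in $\operatorname{int}N$, and satisfies $2q:=F(z_0)-F(\bar x)\in\operatorname{int}Q$.

By continuity there are disjoint open balls $N_0\ni z_0$ and $N_1\ni\bar x$ in $N$, such that
$$F(u)-F(y)-q\in Q,\qquad -G(u)\in S,\qquad -G(y)\in S\qquad(u\in N_0,\ y\in N_1), \tag{4}$$
and such that these inclusions survive all sufficiently small uniform changes in $H$.

Fix $\tau\in Q^+$ with $b:=(\tau,0)\in B$, and put $f:=\tau F$. By (3), $f$ is not constant on $N_0$. Theorem 1 gives $z\in N_0$ at which $f$ has a Fréchet gradient $\lambda a$, with $\lambda>0$ and $\|a\|=1$. Let $\Psi_0$ and $\delta$ be given by Theorem 2 for this $a$, and define
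$$\Psi(z+hy):=z+h\Psi_0(y)\qquad(y\in X).$$
Take $h>0$ so small that the closed ball of radius $h$ about $z$ lies in $N_0$, and
$$\big|f(\Psi(z+hy))-f(z)-h\lambda\langle a,\Psi_0(y)\rangle\big|\le h\lambda\delta/4\qquad(\|y\|\le1). \tag{5}$$
This is possible because $\Psi_0$ maps the unit ball onto itself.

The map $\Psi$ permutes a closed ball inside $N_0$ and fixes all other points. By (4), $N_0$ consists of feasible points which are not global weak minima. Together with the invariance of (Ix), this gives (a). Moreover (4) holds for $\tilde H$, with the same margin.

If $(E_n)$ is a scheme, so is $((E_n-z)/h)$. By Theorem 2 and (5), for large $n$ the ball $N_0$ contains $m$ disjoint wells of depth $h\lambda\delta/2$ for $\tau\tilde F$ on $E_n$. Each contains a local minimum $u$ of $\tau\tilde F|_{E_n}$, which is feasible, hence is a local weak minimum of the truncation. For large $n$ there is also $x_n\in E_n\cap N_1$. Now (4) gives (b).

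At such a point $u$, we have $0\in\partial(\tau\tilde F|_{E_n})(u)$, whereas $\tau[\tilde F(x_n)-\tilde F(u)]\le-\tau q<0$. So (Ix) fails on $E_n$. Also $(u,0)$ is feasible for the truncated Wolfe dual, and violates weak duality against $x_n$. By the chain rule, some $\xi\in\partial(b\tilde H)(u)$ has $P_{L_n}\xi=0$. Since $b[\tilde H(\bar x)-\tilde H(u)]\le-\tau q$, condition (Fa) fails. This proves (c).

Only (4) and the wells were used for (b) and (c). Both persist under small uniform perturbations, with a tolerance independent of the scheme. ∎

## 5. Characterizing invexity that survives truncation

**Theorem 4** For $H$ as in Section 2, not assumed invex, the following are equivalent.

- (a) Every scheme is faithful.
- (b) For each $x\in X$, $R>0$ and $\varepsilon>0$, there exist a norm compact set $C\subset X$ and a number $M$ with this property: to each $u$ with $\|u\|\le R$ corresponds a vector
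$$\eta=t(x-u)+c,\qquad |t|\le M,\quad c\in C,$$
such that
$$(\forall b\in B)\qquad b[H(x)-H(u)]+\varepsilon\ \ge\ (bH)^\circ(u;\eta). \tag{IxC}$$

**Remarks** A $K$-convex $H$ satisfies (b) with $t=1$ and $c=0$. Its composite with a bi-Lipschitz $C^1$ diffeomorphism $\Phi$ also satisfies (b), provided that $\Phi-I$ takes values in a finite-dimensional subspace. For then $\eta=\Phi'(u)^{-1}[\Phi(x)-\Phi(u)]$ differs from $x-u$ by a bounded vector in that subspace. So, for a convex problem, the change of variables in Theorem 3 must move infinitely many coordinates.

Theorem 4 is a nonlinear counterpart of the linear result that Galerkin's method converges in every orthonormal basis only for compact perturbations of definite operators (see Gohberg and Feldman, 1974).

**Proof** Since $(bH)^\circ(u;\cdot)$ is the support function of $\partial(bH)(u)$, (IxC) is equivalent to
$$\max_{(b,\xi)\in\mathbf J(u)}\big\{\langle\xi,\eta\rangle-b[H(x)-H(u)]\big\}\le\varepsilon. \tag{6}$$
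The vectors $\xi$ occurring here are bounded when $u$ is bounded.

Assume (b), and let $u_n,b_n,\xi_n$ be as in the definition of a faithful scheme. Given $x$, choose $x_n\in E_n$ tending to $x$. Then
$$\langle\xi_n,x-u_n\rangle=\langle\xi_n,x-x_n\rangle+\langle P_{L_n}\xi_n,x_n-u_n\rangle\to0 .$$
Also, uniformly for $c$ in a compact set,
$$\langle\xi_n,c\rangle=\langle P_{L_n}\xi_n,c\rangle+\langle\xi_n,c-P_{L_n}c\rangle\to0 .$$
So (6) gives $\liminf b_n[H(x)-H(u_n)]\ge-\varepsilon$ for each $\varepsilon>0$. This is (Fa).

Conversely, let (b) fail for some $x,R,\varepsilon$. For each $n$ there is then $u_n$, with $\|u_n\|\le R$, such that (6) fails for every $\eta$ in the compact convex set
$$\{t(x-u_n)+c:\ |t|\le n,\ c\in X_n,\ \|c\|\le n\}.$$
The expression maximized in (6) is continuous and affine in $(b,\xi)$, and also in $\eta$, and both variables range over compact convex sets. So minimum and maximum may be interchanged (Sion, 1958). This gives $(b_n,\xi_n)\in\mathbf J(u_n)$ with
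$$b_n[H(x)-H(u_n)]+n|\langle\xi_n,x-u_n\rangle|+n\|P_{X_n}\xi_n\|\le-\varepsilon. \tag{7}$$
The first term is bounded. Hence $\xi_n\to0$ weakly and $\langle\xi_n,x-u_n\rangle\to0$, so that
$$(\forall y\in X)\qquad\langle\xi_n,y-u_n\rangle\to0. \tag{8}$$

If $\|\xi_n\|\to0$ along a subsequence, then (7) shows that the scheme $(X_n+\mathbf Ru_n)$ is not faithful. Otherwise, after dropping finitely many terms, $\|\xi_n\|$ is bounded away from zero. Let $E_n$ be the image of $X_n+\mathbf Ru_n$ under the affine map
$$y\mapsto y-\langle\xi_n,y-u_n\rangle\,\xi_n/\|\xi_n\|^2 .$$
By (8), applied to $y\in\bigcup X_m$, the flats $E_n$ form a scheme. They satisfy $u_n\in E_n$ and $P_{L_n}\xi_n=0$. By (7), this scheme is not faithful. ∎

## 6. Residuals of contractions

The diffeomorphism of Theorem 2 nearly preserves lengths, but its derivative is far from the identity. Suppose instead that the change of variables is $I-T$, where $T:X\to X$ is $C^1$ and $\|T'(\cdot)\|\le\theta<1$. Then
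$$f(x):=\tfrac12\|x-T(x)\|^2$$
is invex, with a strict minimum at the fixed point $p$ of $T$. How large must $\theta$ be before every scheme can fail?

**Theorem 5**

- (a) If $\theta\le1/\sqrt2$, then $f$ is invex on every flat through $p$. In particular, the scheme $(p+X_n)$ has invex truncations.
- (b) If $1/\sqrt2<\theta<1$, there is a $C^\infty$ map $T$, with $\|T'(\cdot)\|\le\theta$ and $p=0$, having this property: for every scheme $(E_n)$ and all large $n$, $f|_{E_n}$ has a local minimum $u$ with $1\le\|u\|\le2$. Hence these truncations are not invex, and no scheme is faithful.

**Remarks** Part (a) is elementary, and is included to show that the constant in (b) is exact. Part (b) uses the observation of Halmos (1968) that finite sections cannot reproduce the index of the unilateral shift. It also uses the device, familiar from convex integration (Gromov, 1986), of altering a derivative by a small rapid oscillation. In contrast to Theorem 3, no bound is asserted for the higher derivatives of $T$, and no lower bound for the depth of the wells.

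**Proof of (a)** Let $d:=u-p\ne0$, $v:=T(u)-T(p)$ and $w:=T'(u)d$. Then
$$2f'(u)d=2\langle d-v,d-w\rangle=\|d-v-w\|^2+\|d\|^2-\|v\|^2-\|w\|^2 .$$
This is positive unless $\|v\|=\|d\|/\sqrt2$. In that case $v=\int_0^1T'(p+td)d\,dt$ is an average of vectors of norm at most $\|v\|$. By strict convexity and continuity they all equal $v$. So $w=v$, and $f'(u)d=\|d-v\|^2>0$ again. On a flat through $p$, the only stationary point is therefore the global minimum. For a real differentiable function, this is invexity (Craven and Glover, 1985).

**Proof of (b)** Let $\Sigma e_i:=e_{i+1}$ be the shift, and put
$$\alpha:=1/\sqrt2,\qquad A:=I+\alpha\Sigma,\qquad W:=\alpha I+\Sigma .$$
Since $\Sigma^*\Sigma=I$,
$$\Sigma^*W=A^*,\qquad A^*A-A^*=\alpha W. \tag{9}$$
A scalar function $\sigma$ will be constructed, and $T$ defined by
$$T(u):=-\alpha\Sigma u-\sigma(u)Wu,\qquad\text{so that}\qquad f(u)=\tfrac12\|Au+\sigma(u)Wu\|^2 .$$
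Two small parameters $0<\gamma\le\varepsilon\le1$ are used; $\varepsilon$ is fixed first, then $\gamma$. All constants implied by $O(\cdot)$ are absolute.

*Step 1: a special direction in each flat.* Let $g$ be the unit vector proportional to $\sum_i(-\alpha)^ie_i$. Then $W^*g=0$. Call a flat $E=o+L$, with $o\perp L$, *admissible* if
$$\|o\|\le\gamma^2/4,\qquad\operatorname{dist}(g,L)\le\gamma .$$
All late members of any scheme are admissible.

For such a flat, $\|P_LW^*P_Lg\|\le2\gamma$ and $\|P_Lg\|\ge1-\gamma$. So $P_LW^*|_L$ has a singular value at most $3\gamma$. Because $L$ has finite dimension, the same is true of its adjoint $P_LW|_L$. Choose a unit vector $x_E\in L$ with
$$\|P_LWx_E\|\le3\gamma. \tag{10}$$
For $x=x_E$ this gives $\langle\Sigma x,x\rangle=-\alpha+O(\gamma)$, and hence
$$\|Wx\|^2=\tfrac12+O(\gamma),\qquad\langle Ax,x\rangle=\tfrac12+O(\gamma),\qquad\langle Ax,Wx\rangle=\tfrac\alpha2+O(\gamma). \tag{11}$$

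*Step 2: countably many disjoint regions.* Let $\Pi_m:=I-P_{X_m}$, with $\Pi_0=I$. Let $m(E)\ge1$ be the least $m$ for which $\|\Pi_mP_L\|\le\gamma$. If $m(E)=m$, then
$$\|P_L-P_{X_m}P_LP_{X_m}\|\le2\gamma,\qquad\|x_E-P_{X_m}x_E\|\le\gamma .$$
Bounded sets of vectors and operators on $X_m$ are totally bounded. So the admissible flats with $m(E)=m$ fall into finitely many classes, within each of which
$$\|P_L-P_{\hat L}\|\le5\gamma,\qquad\|x_E-x_{\hat E}\|\le3\gamma. \tag{12}$$
Number all the classes $j=1,2,\dots$. Their values $m_j$ tend to infinity. From each class choose one flat, with direction $L_j$ and special vector $x_j$. Put $\rho_j:=1+2^{-j}\gamma$, and
$$D_j:=\{u:\ \|u-x_j\|\le7\gamma,\ \ \|u\|=\rho_j,\ \ \|\Pi_{m_j-1}u\|\ge\gamma^2/2\},$$
$$O_j:=\{u:\ \|u-x_j\|\le8\gamma,\ \ \big|\|u\|-\rho_j\big|\le2^{-j-2}\gamma,\ \ \|\Pi_{m_j-1}u\|\ge\gamma^2/4\}.$$
The closed sets $O_j$ lie in disjoint shells within $1\le\|u\|\le2$. They form a locally finite family, because $m_j\to\infty$ and $\Pi_mu\to0$ for each $u$.

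Every flat $E=o+L$ of class $j$ meets $D_j$. Indeed, by minimality of $m_j$, some unit $z\in L$ has $\|\Pi_{m_j-1}z\|>\gamma$. For one choice of sign, $y:=x_E\pm\gamma z$ has $\|\Pi_{m_j-1}y\|\ge\gamma^2$. Then, for small $\gamma$,
$$u_0:=o+(\rho_j^2-\|o\|^2)^{1/2}\,y/\|y\|\ \in\ E\cap D_j .$$

Taking a product of smooth functions of the three norms above, choose a $C^\infty$ function $\chi_j:X\to[0,1]$ with bounded gradient, which vanishes off $O_j$ and equals 1 within some distance $\kappa_j>0$ of $D_j$.

*Step 3: the oscillation.* Put $\nu_j:=-4\alpha A^*x_j$ and $L_j':=L_j\cap\nu_j^\perp$. Then $\|\nu_j\|\le5$. By (11), $\|P_{L_j}\nu_j\|\ge|\langle\nu_j,x_j\rangle|\ge1$ for small $\gamma$. Define
$$\Lambda_j:X\to\mathbf R\times L_j',\qquad \Lambda_jv:=(\langle\nu_j,v\rangle,\ P_{L_j'}v).$$
Then $\|\Lambda_j\|\le5$, and $\|\Lambda_jv\|\ge\|v\|$ on $L_j$. If $L$ is the direction of a flat of class $j$, and $\gamma\le1/60$, then (12) gives $\dim L=\dim L_j$ and
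$$\|\Lambda_jv\|\ge(1-30\gamma)\|v\|\ge\tfrac12\|v\|\qquad(v\in L). \tag{13}$$
So $\Lambda_j$ maps $L$ bijectively onto $\mathbf R\times L_j'$.

There is a smooth function $\psi_j$ on $\mathbf R\times L_j'$, periodic under a lattice $\Gamma_j$ of full rank, such that
$$\psi_j(t,y)=t+\tfrac\varepsilon2(t^2+\|y\|^2)\quad\text{when }t^2+\|y\|^2\le1,$$
$$-\varepsilon\le\partial_t\psi_j\le1+2\varepsilon,\qquad\|\nabla_y\psi_j\|\le2\varepsilon\quad\text{everywhere}.$$
It is the sum of a function of $t$ and a function of $y$. For the first, extend $1+\varepsilon t$ from $[-1,1]$ to a smooth function with a long period, mean zero, and values in $[-\varepsilon,1+2\varepsilon]$; then integrate from 0. For the second, take a smooth radial function of slope at most $2\varepsilon$, equal to $\varepsilon\|y\|^2/2$ for $\|y\|\le1$ and constant for $\|y\|\ge2$; then repeat it on a cubic lattice of side 5.

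Let $\ell_j$ be the diameter of a cell of $\Gamma_j$. Choose $0<h_j\le\gamma$ with
$$h_j\sup|\psi_j|\,(1+\sup\|\nabla\chi_j\|)\le\varepsilon,\qquad 2h_j(\ell_j+1)<\kappa_j,$$
and define
$$\sigma(u):=\sum_jh_j\,\chi_j(u)\,\psi_j(\Lambda_ju/h_j).$$
The sum is locally finite. So $T$ is $C^\infty$, and $T(0)=0$.

*Step 4: the contraction constant.* Off the closed set $\bigcup O_j$, we have $T'=-\alpha\Sigma$. At $u\in O_j$,
$$|\sigma(u)|\le\varepsilon,\qquad\nabla\sigma(u)=t\nu_j+O(\varepsilon)\quad\text{for some }t\in[0,1].$$
Put $w:=Wx_j$. Then $Wu=w+O(\gamma)$, and $\nu_j=-4\alpha\Sigma^*w$ by (9). Writing $w\otimes w$ for the operator $\langle w,\cdot\rangle w$, it follows that
$$-T'(u)=\alpha\,(I-4t\,w\otimes w)\,\Sigma+O(\varepsilon).$$
By (11), $4\|w\|^2=2+O(\gamma)$, so $\|I-4t\,w\otimes w\|\le1+O(\gamma)$. Hence $\|T'(u)\|\le\alpha+O(\varepsilon)$. Fix $\varepsilon$ so that this is at most $\theta$.

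*Step 5: a local minimum in each admissible flat.* Let $E$ have class $j$ and direction $L$, and take $u_0\in E\cap D_j$. By (13), some $u_1\in E$ has $\Lambda_ju_1\in h_j\Gamma_j$ and $\|u_1-u_0\|\le2h_j\ell_j$. Let $v\in L$ with $\|\Lambda_jv\|\le1$. Then $\|v\|\le2$, so $\chi_j(u_1+h_jv)=1$, and
$$\sigma(u_1+h_jv)=h_j\big(\langle\nu_j,v\rangle+\tfrac\varepsilon2\|\Lambda_jv\|^2\big).$$
Write $x:=x_E$. Then $u_1=x+O(\gamma)$ and $\nu_j=-4\alpha A^*x+O(\gamma)$. Expand $f$, recalling that $h_j\le\gamma$, and then use (11), (9) and (10) in turn:
$$\begin{aligned}
\frac{f(u_1+h_jv)-f(u_1)}{h_j}
&=\langle Ax,Av\rangle+\langle Ax,Wx\rangle\big(\langle\nu_j,v\rangle+\tfrac\varepsilon2\|\Lambda_jv\|^2\big)+O(\gamma)\\
&=\langle(A^*A-A^*)x,v\rangle+\tfrac{\alpha\varepsilon}4\|\Lambda_jv\|^2+O(\gamma)\\
&=\alpha\langle Wx,v\rangle+\tfrac{\alpha\varepsilon}4\|\Lambda_jv\|^2+O(\gamma)\\
&=\tfrac{\alpha\varepsilon}4\|\Lambda_jv\|^2+O(\gamma).
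\end{aligned}$$
Fix $\gamma$ so small that this is positive whenever $\|\Lambda_jv\|=1$. Then the minimum of $f$ over the ellipsoid
$$\{u_1+h_jv:\ v\in L,\ \|\Lambda_jv\|\le1\}\subset E\cap O_j$$
is reached at a relatively interior point $u$. This is a local minimum of $f|_E$, with $1\le\|u\|\le2$.

Finally, $f(u)\ge(1-\theta)^2/2$, whereas $\inf_{E_n}f\to f(0)=0$ along any scheme. So the late truncations are not invex, and (Fa) fails. ∎
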